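# Clustering with Same-Cluster Queries in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ashtiani, Kushagra and Ben-David showed that a Euclidean clustering can be recovered exactly from few same-cluster queries if every cluster has a margin $\gamma>1$ around its center of mass. We ask which other norms allow this.

We prove that a number of queries depending only on $\gamma$ and the number $k$ of clusters suffices in every norm if and only if $\gamma>2$. For fixed $k\ge2$ and $1<\gamma<2$, the query complexity for $n$ points in $\ell_p^d$ is $\Theta(\min\{p,\log d,n\})$. In particular $\ell_1$ is easy, although sample means do not concentrate there: a polynomial-time algorithm needs only $\tilde O(k^2/(\gamma-1)^3)$ queries. The matrix analogue of $\ell_1$, the trace norm, behaves differently. Its query complexity is sublinear in $n$, but exceeds any given power of $\log n$ once $\gamma$ is close enough to $1$. Finally, boundedly many queries suffice for all $\gamma>1$ under all equivalent norms on a Banach space exactly when the space has nontrivial Rademacher type.

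## 1 Introduction

In semi-supervised active clustering (SSAC), a learner sees a data set and may ask an expert whether two points lie in the same cluster. Ashtiani, Kushagra and Ben-David [AKB16] introduced the model together with a margin condition: if the smallest ball around a cluster's center of mass that contains the cluster is enlarged by a factor $\gamma$, it captures no other point. For fixed $\gamma>1$, they recover the clustering with $O(k^2\log k+k\log n)$ queries in any Hilbert space.

Data are often compared in other norms. Suppose that documents are represented by word frequencies. The center of mass of a cluster is then its pooled distribution, and a natural distance is total variation, which is an $\ell_1$ distance. Covariance matrices and quantum states are also naturally averaged, and are compared in the operator norm or the trace norm. The margin condition makes sense in all these cases. In which of them does it make queries effective?

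The algorithm of [AKB16] averages a sample from a cluster and looks for a ball around the average. This fails in $\ell_1^d$. Let $u=\frac1d\sum_i e_i$, and take the clusters $\{e_1,\dots,e_d,3u\}$ and $\{-2u\}$, whose margin tends to $3/2$ as $d$ grows. With high probability, the average of $o(d)$ samples from the first cluster is at distance $4-o(1)$ from the member $3u$ and at distance $3$ from the non-member $-2u$. No ball around it cuts out the cluster.

One might therefore expect SSAC to require a dimension-free law of large numbers. We show that this is correct if the norm is specified only up to equivalence. For an individual norm it is false, because the learner can also average points that it has never queried.

### 1.1 Contributions

The table gives the query complexity for fixed $k\ge2$ and fixed $\gamma$.

| Norm | Margin | Queries | Reference |
|---|---|---|---|
| any norm | $\gamma>2$ | $O(1)$ | Theorem 8 |
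| $\ell_1$ | $\gamma>1$ | $O(1)$ | Theorem 9 |
| $\ell_p^d$, $1\le p\le\infty$ | $1<\gamma<2$ | $\Theta(\min\{p,\log d,n\})$ | Corollary 14 |
| operator norm, $d\times d$ | $1<\gamma<2$ | $\Theta(\min\{\log d,n\})$ | Corollary 14 |
| trace norm | $\gamma=1+\epsilon$, $\epsilon$ small | from $(\log n)^{\Omega(1/\sqrt\epsilon)}$ to $O(n^{1-c})$ | Theorems 16, 19 |

The upper bounds in the first four rows are achieved in polynomial time. The threshold $2$ is exact: in $\ell_\infty$, every smaller margin requires $\Omega(n)$ queries, and margin exactly $2$ requires unboundedly many. Every number in $[1,2]$ is the threshold of some norm (Theorem 15).

Our algorithm rests on the fact that margin clusters are *self-correcting*. If a set is nearly the cluster, then a ball around its center of mass cuts out exactly the cluster. Exact recovery thus reduces to approximate learning. One consequence is that, for fixed $k$ and $\gamma$, the query complexity of every data set in every norm is proportional to the logarithm of its number of margin clusterings (Theorem 12).

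Our lower bounds turn error-correcting codes into families of margin clusterings. In $\ell_\infty$ a random code works. In the trace norm we use a locally correctable code, and the norm itself carries out the local correction. This separates distributions under total variation from quantum states under trace distance.

### 1.2 Related Work

Besides their Euclidean algorithm, [AKB16] observe that for $\gamma\ge3$, in any metric, the target is a pruning of the single-linkage tree. It can then be found with $O(k)$ queries.

The closest later work is by Bressan, Cesa-Bianchi, Lattanzi and Paudice. They treat ellipsoidal margins [BCLP20], and margins in arbitrary seminorms and pseudometrics [BCLP21]. The latter results apply to our instances in $\mathbb R^d$, but give query bounds exponential in $d$. That dependence is necessary in their more general model, which does not tie the margin to the center of mass. Another line of work uses queries to approximate clustering objectives [ABJK18, GHS18]. In particular, [GHS18] combine a PAC learner with estimates of the centers.

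For passive learning, Ashlagi, Livni, Moran and Waknine [ALMW26] show that balls with *arbitrary* centers are learnable in all metric spaces above the sharp margin $3$. Margin learning of linear functionals is governed by Rademacher type [MS04]. Our threshold $2$ and our result for $\ell_1$ show that SSAC follows neither rule.

Several of our ingredients are known:

- Theorem 10 is a routine extension of the sample-mean argument of [AKB16].
- Classifying by sampled average similarity appears in [BBV08].
- Recomputing the mean of a nearly correct cluster is a Lloyd-type step, as in [KK10].
- Turning distances into kernels is standard [Sch38, Sch00].
- Local decoding has been linked to quantum information and Banach space geometry in [KW04, BNR12].
- The subsampling in Appendix C is in the spirit of [KT00, AA15].

## 2 Problem Formulation

### 2.1 Clusters in a normed space

Let $E$ be a real normed space and $X\subset E$ a set of $n$ points. We write $B(c,t)$ for the closed ball with center $c$ and radius $t$. The center of mass and the radius of a nonempty set $C\subseteq X$ are
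$$\mu(C)=\frac1{|C|}\sum_{x\in C}x,\qquad r(C)=\max_{x\in C}\|x-\mu(C)\|.$$

### 2.2 The $\gamma$-margin property

**Definition 1 ($\gamma$-margin [AKB16]).** Let $\gamma>1$. A partition of $X$ has the *$\gamma$-margin property* if $\|y-\mu(C)\|>\gamma\,r(C)$ for each of its clusters $C$ and each $y\in X\setminus C$. Given $k$ and $\gamma$, we call such a partition *admissible* if it has at most $k$ clusters.

In [AKB16] each point must also be closest to its own center. Our algorithms do not need this, and the clusterings in our lower bounds all satisfy it.

### 2.3 The algorithmic setup

The learner knows $X$, the norm, $k$ and $\gamma$. An oracle holds an admissible clustering $\mathcal C^*$ and answers whether two given points lie in the same cluster.

**Definition 2 (Query complexity).** $Q(X,k,\gamma)$ is the least $q$ such that some randomized algorithm makes at most $q$ queries and, for every admissible $\mathcal C^*$, outputs $\mathcal C^*$ with probability at least $2/3$. Its maximum over $X\subset E$ with $|X|\le n$ is $Q_E(n,k,\gamma)$.

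Trivially $Q_E(n,k,\gamma)\le nk$.

**Definition 3 (Critical margin).** $\gamma^*(E)$ is the infimum of all $\gamma>1$ such that $\sup_nQ_E(n,k,\gamma)<\infty$ for every $k$.

For a failure probability $\delta$, we put
$$\epsilon=\min\{\gamma-1,1\},\qquad \eta=\frac{\epsilon}{200k},\qquad \delta'=\frac{\delta}{3k}.$$
The notation $\tilde O$ hides logarithmic factors in $k$, $1/\delta$ and the margin parameters, but never in $n$ or the dimension. Running times count arithmetic operations, vector operations and norm evaluations.

## 3 An SSAC Algorithm for General Norms

The algorithm removes one cluster per round. It first finds a pivot $x_0$ in a large cluster $C$ of the remaining set $S$. It then tries a few scales $R$, and at each scale asks a subroutine for approximate centers. Balls around these centers form a short list of candidates for $C$, and queries eliminate the wrong ones. Only the subroutine uses special properties of the norm.

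**Definition 4 (Estimator).** Let $x_0\in S\subseteq X$ and $R>0$, and write $Y=S\cap B(x_0,R)$. A cluster $C$ of an admissible clustering *fits* $(S,x_0,R)$ if
$$x_0\in C\subseteq Y,\qquad |C|\ge |S|/(8k),\qquad R\le4r(C).$$
An *$(m,L)$-estimator* receives $(S,x_0,R)$ and $m$ independent uniform points of $S$, labeled by membership in $C$. It returns at most $L$ vectors. Whenever $C$ fits, one of them must lie within $\epsilon r(C)/4$ of $\mu(C)$ with probability at least $1-\delta'$.

If $C$ fits, then $\mu(C)\in B(x_0,R)$, and so $R/4\le r(C)\le2R$.

> **Algorithm 1.** Set $S=X$. Repeat until $S$ is empty, at most $k$ times:
>
> **Phase 1.** Draw $a=\lceil\log_2(1/\delta')\rceil$ uniform points of $S$. Query each against $b=\lceil24k\ln(a/\delta')\rceil$ further uniform points. Let $x_0$ be the one with the most positive answers.
>
> **Phase 2.** Draw $m$ uniform points of $S$ and query each against $x_0$. Round the distances $\|x-x_0\|$, for $x\in S\setminus\{x_0\}$, up to integer powers of two. Keep the $J=\lceil k\log_2(12/\epsilon)\rceil$ largest distinct values, or all of them if there are fewer. Run the estimator for each kept value $R$. Form a list consisting of $\{x_0\}$ and all sets $S\cap B(c,j\epsilon R/8)$, where $c$ was returned for $R$ and $j$ is an integer with $1\le j\le32/\epsilon$.
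>
> **Phase 3.** While the list has two different sets, query $x_0$ against a point of their symmetric difference and delete the set that is contradicted. Output the last set as a cluster and remove it from $S$.

**Lemma 5.** Let $S$ be a union of clusters of $\mathcal C^*$, and let the cluster $C\subseteq S$ of $x_0$ satisfy $|C|\ge\max\{2,|S|/(8k)\}$. Then $C$ fits $(S,x_0,R)$ for some value $R$ kept in Phase 2.

*Proof.* Let $R$ be $\max_{x\in C}\|x-x_0\|$ rounded up to a power of two. Then $C\subseteq B(x_0,R)$ and $R\le4r(C)$. Every larger rounded distance comes from another cluster $C'$.

Put $t=\|x_0-\mu(C')\|>\gamma r(C')$. The distances from $x_0$ to the points of $C'$ lie in $[t(1-1/\gamma),t(1+1/\gamma)]$. The endpoints have ratio at most $3/\epsilon$, so $C'$ contributes at most $\log_2(3/\epsilon)+2=\log_2(12/\epsilon)$ rounded values. Hence fewer than $J$ values exceed $R$. ∎

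**Lemma 6 (Self-correction).** Let $C$ fit $(S,x_0,R)$, and write $\mu=\mu(C)$ and $r=r(C)$.

1. If $H\subseteq Y$ and $|H\triangle C|\le\eta|S|$, then $\|\mu(H)-\mu\|\le\epsilon r/4$.
2. If $\|c-\mu\|\le\epsilon r/4$, then $C=S\cap B(c,j\epsilon R/8)$ for some integer $1\le j\le32/\epsilon$.

*Proof.* (1) We have $|H\triangle C|\le\epsilon|C|/25$, so $|H|\ge24|C|/25$. Since $\sum_{x\in C}(x-\mu)=0$,
$$|H|\,(\mu(H)-\mu)=\sum_{x\in H\setminus C}(x-\mu)-\sum_{x\in C\setminus H}(x-\mu).$$
Each term has norm at most $R+r\le5r$. Thus $\|\mu(H)-\mu\|\le5\epsilon r/24$.

(2) Members of $C$ are within $(1+\epsilon/4)r$ of $c$, and non-members are farther than $(1+3\epsilon/4)r$. The interval between these two numbers lies in $(0,4R]$ and has length at least $\epsilon R/8$. ∎

**Theorem 7.** Given an $(m,L)$-estimator, Algorithm 1 outputs $\mathcal C^*$ with probability at least $1-\delta$ and makes $km+\tilde O(k^2L/\epsilon)$ queries. It runs in polynomial time if the estimator does.

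*Proof.* Suppose that all earlier rounds were correct. Call $|C|/|S|$ the density of a cluster $C$. At least half of $S$ lies in clusters of density at least $1/(2k)$. So one of the $a$ points of Phase 1 lies in such a cluster, except with probability $\delta'$.

By Chernoff's bounds, such a point gets at most $b/(4k)$ positive answers with probability at most $e^{-b/(16k)}$. A point whose cluster has density below $1/(8k)$ gets more than $b/(4k)$ with probability at most $e^{-b/(24k)}$. Hence, except with probability $2\delta'$ in total, the cluster $C$ of $x_0$ has density at least $1/(8k)$.

If $C$ is a singleton, it is on the list. Otherwise Lemmas 5 and 6(2) put it on the list, except with probability $\delta'$. Phase 3 never deletes $C$. A union bound over the rounds proves correctness.

In each round, the three phases use at most $ab$, $m$ and $32JL/\epsilon$ queries respectively. The running time is immediate. ∎

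### 3.1 Efficient estimators

In the proofs below $C$ fits the call, and $\mu,r$ are its center and radius. An estimator omits the mean of an empty set.

For any $m_+$, a sample of size $m=O(k(m_++\log(1/\delta')))$ contains at least $m_+$ members of $C$, except with probability $\delta'/2$. Conditioned on this, the first $m_+$ members are independent and uniform on $C$.

**Theorem 8.** Let $\gamma>2$ and $\theta=\min\{\gamma-2,1\}$. In every normed space, $\mathcal C^*$ can be recovered with probability $1-\delta$ in polynomial time, using $\tilde O(k^2/\theta^2)$ queries.

*Proof.* Let $\phi(z)=\frac1{|C|}\sum_{x\in C}\|z-x\|$. For $z\in C$ we have $\phi(z)\le2r$. For $z\in X\setminus C$, convexity gives $\phi(z)\ge\|z-\mu\|>(2+\theta)r$.

Let $\hat\phi(z)$ be the average distance from $z$ to $m_+$ sampled members. For $z\in Y$ these distances lie in $[0,8r]$, so Hoeffding's inequality gives
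$$\Pr\big[|\hat\phi(z)-\phi(z)|>\theta r/4\big]\le2e^{-m_+\theta^2/512}.$$
Choose $m_+=\tilde O(\theta^{-2})$ so that this is at most $\eta\delta'/2$. By Markov's inequality, at most $\eta|S|$ points of $Y$ have such an error, except with probability $\delta'/2$.

The estimator returns the means of the sets $H_t=\{z\in Y:\hat\phi(z)\le t\}$, for all positive multiples $t\le6R$ of $\theta R/8$. One such $t$ lies in $[(2+\theta/4)r,(2+3\theta/4)r]$, and for it $|H_t\triangle C|\le\eta|S|$. By Lemma 6(1) this is an $(\tilde O(k/\theta^2),48/\theta)$-estimator. Apply Theorem 7. ∎

In $\ell_1$ we can reach every $\gamma>1$. We learn the cluster approximately in a Hilbert feature space, and then average the unlabeled points in the original space.

**Theorem 9.** Let $1\le p\le2$ and $\gamma>1$. In $\ell_p$, the clustering $\mathcal C^*$ can be recovered with probability $1-\delta$ in polynomial time, using $\tilde O(k^2/\epsilon^3)$ queries. The bound is uniform in $p$.

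*Proof.* Translate and scale so that $x_0=0$ and $R=1$. Then $\|\mu\|\le1$ and $1/4\le r\le2$.

By Schoenberg's theorem (Appendix D), there is a map $\Phi$ into a Hilbert space with $\Phi(0)=0$ and $|\Phi(z)-\Phi(z')|^2=\|z-z'\|$. Put
$$\Psi(z)=(\Phi(z),\|z\|,1),\qquad t=(1+\epsilon/2)r,\qquad w=(2\Phi(\mu),-1,t-\|\mu\|).$$
Then $|\Psi(z)|^2\le3$ on $Y$, and $|w|^2\le14$. Moreover
$$\langle w,\Psi(z)\rangle=t-\|z-\mu\|,$$
which is at least $\epsilon/8$ on $C$ and at most $-\epsilon/8$ on $Y\setminus C$.

Run the perceptron with features $\Psi$ on the sample points that lie in $Y$, allowing $T=\lceil2688/\epsilon^2\rceil$ updates. This needs only norm evaluations, because $2\langle\Phi(z),\Phi(z')\rangle=\|z\|+\|z'\|-\|z-z'\|$. By the perceptron bound, the resulting vector $v$ classifies all these points correctly. So $H=\{z\in Y:\langle v,\Psi(z)\rangle>0\}$ agrees with $C$ on the whole sample. The estimator returns $\mu(H)$.

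We bound the error by sample compression [LW86]. The set $H$ is determined by a sequence of at most $T$ labeled sample points, and there are at most $(m+1)^T$ sequences of indices. Fix one and condition on its points. If the set it determines differs from $C$ in more than $\eta|S|$ points, the other sample points all miss the difference with probability at most $e^{-\eta(m-T)}$. Hence
$$\Pr\big[|H\triangle C|>\eta|S|\big]\le(m+1)^Te^{-\eta(m-T)}.$$
This is at most $\delta'$ for some $m=\tilde O(k/\epsilon^3)$. Apply Lemma 6(1) and Theorem 7. ∎

A normed space has *type* $\alpha\in(1,2]$ with constant $T$ if $\mathbb E\|\sum_i\sigma_ix_i\|^\alpha\le T^\alpha\sum_i\|x_i\|^\alpha$ for all finite sequences $(x_i)$, where the $\sigma_i$ are independent uniform signs. It has *nontrivial type* if this holds for some such $\alpha$ and $T$.

**Theorem 10.** In a space of type $\alpha$ with constant $T$, the clustering $\mathcal C^*$ can be recovered with probability $1-\delta$ using $\tilde O\big(k^2(16T/\epsilon)^{\alpha/(\alpha-1)}\big)$ queries, in time polynomial in $n$ and this bound.

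*Proof.* Return the mean $\hat\mu$ of $m_+$ sampled members. Symmetrization gives $\mathbb E\|\hat\mu-\mu\|\le2Tr\,m_+^{1/\alpha-1}$. This is at most $\epsilon r/8$ once $m_+\ge(16T/\epsilon)^{\alpha/(\alpha-1)}$.

Changing one sample moves $\hat\mu$ by at most $2r/m_+$. By McDiarmid's inequality, $\|\hat\mu-\mu\|>\epsilon r/4$ then has probability at most $2e^{-m_+\epsilon^2/128}$. Since $T\ge1$ and $\alpha/(\alpha-1)\ge2$, increasing $m_+$ by a logarithmic factor makes this at most $\delta'/2$. Apply Theorem 7. ∎

### 3.2 The query complexity of a single data set

The next estimator works in every norm, but we do not claim that it is efficient.

**Lemma 11.** If at most $F$ sets fit any one triple $(S,x_0,R)$, then there is an $(m,1)$-estimator with $m=\lceil\eta^{-1}\ln(F/\delta')\rceil$.

*Proof.* Return $\mu(H)$ for any fitting set $H$ that agrees with the sample. The probability that some fitting $H$ with $|H\triangle C|>\eta|S|$ agrees with the sample is at most $Fe^{-\eta m}\le\delta'$. Apply Lemma 6(1). ∎

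**Theorem 12.** If $X$ has $M\ge2$ admissible clusterings, then
$$\log_2(2M/3)\ \le\ Q(X,k,\gamma)\ \le\ \tilde O(k^2/\epsilon)\cdot\log M.$$

*Proof.* For the upper bound, use Lemma 11 with $F=kM$, and then Theorem 7. For the lower bound, fix the random choices of a $q$-query algorithm. It then has at most $2^q$ possible outputs, so it finds a uniformly random target with probability at most $2^q/M$. ∎

## 4 Hardness Results

By Theorem 12, proving a lower bound amounts to constructing a data set with many margin clusterings. The bounds hold regardless of running time.

### 4.1 Hardness at Margin Two and Below

**Theorem 13.**

1. For every $1<\gamma<2$ there is $c>0$ such that $Q_{\ell_p^d}(n,2,\gamma)\ge c\min\{p,\log d,n\}$ for all $1\le p\le\infty$, $d\ge2$ and $n\ge3$.
2. $Q_{\ell_\infty}(n,3,2)$ is unbounded as $n\to\infty$.

*Proof.* Part (2) is proved in Appendix A. For part (1), let $0<\beta<1$, $M\ge2$ and $N=\lceil4\beta^{-2}\ln M\rceil$. There is a set $\mathcal F\subset\{\pm1\}^N$ of size $M$ with
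$$|\langle s,s'\rangle|\le\beta N\quad\text{for all distinct }s,s'\in\mathcal F.\tag{1}$$
Indeed, $M$ random vectors violate (1) with probability at most $M(M-1)e^{-\beta^2N/2}<1$.

Let $v_i=(s_i)_{s\in\mathcal F}\in\mathbb R^M$, and take the $2N$ points $\pm v_i$. Each $s\in\mathcal F$ splits them into $C_s=\{s_iv_i:i\le N\}$ and $-C_s$. For a sign $\sigma$, the coordinate $s'$ of $\sigma v_i-\mu(C_s)$ is
$$\sigma s'_i-\langle s,s'\rangle/N.\tag{2}$$
If $s'\ne s$, this has absolute value at most $1+\beta$. If $s'=s$, it is $0$ for members of $C_s$ and $\pm2$ for non-members.

So members are within $(1+\beta)M^{1/p}$ of $\mu(C_s)$, and non-members are at distance at least $2$. The same holds for $-C_s$.

Choose $\beta$ with $(1+\beta)^2\gamma<2$, and let
$$M=\big\lfloor\min\{(1+\beta)^p,\ d,\ e^{\beta^2(n-2)/8}\}\big\rfloor.$$
If $M\ge2$, then $2N\le n$ and we obtain $M$ distinct $\gamma$-margin clusterings. Any coinciding points can be separated by a small perturbation, since the margin inequalities are strict.

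Theorem 12 now gives the claim whenever $\min\{p,\log d,n\}$ exceeds a constant depending on $\gamma$. In the remaining cases one query is needed, because three equally spaced collinear points have two $\gamma$-margin partitions into two clusters. ∎

**Corollary 14.** The query complexity is bounded in $n$, for every $k$ and every normed space, if and only if $\gamma>2$. For fixed $k\ge2$ and $1<\gamma<2$, uniformly in $1\le p\le\infty$, $d\ge2$ and $n\ge3$,
$$Q_{\ell_p^d}(n,k,\gamma)=\Theta(\min\{p,\log d,n\}).$$
For $d\times d$ matrices with the operator norm, the query complexity is $\Theta(\min\{\log d,n\})$.

*Proof.* Combine Theorems 8, 9, 10 and 13 with the bound $nk$ and the type constants in Appendix D. The diagonal matrices under the operator norm form a copy of $\ell_\infty^d$. ∎

The same construction can be planted in any space without nontrivial type by changing the norm. In particular, Theorem 9 is destroyed by arbitrarily small changes to the $\ell_1$ norm.

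**Theorem 15.**

1. If a Banach space has nontrivial type, then $\gamma^*=1$ under every equivalent norm. Otherwise it has an equivalent norm in which $Q(n,2,\gamma)=\Omega_\gamma(n)$ for every $\gamma<2$.
2. For every $\Delta\in(1,2]$ there is a norm on $\ell_1$ with $\|z\|_1/\Delta\le\|z\|\le\|z\|_1$ and critical margin $\Delta$. In this norm $Q(n,2,\gamma)=\Omega_\gamma(n)$ for every $\gamma<\Delta$.

The proof is in Appendix A.

### 4.2 Hardness in the Trace Norm

The trace norm $\|A\|_{\rm tr}$ is the sum of the singular values of $A$. Let $\mathcal T$ be the real vector space of finite complex matrices, padded with zeros, under this norm. Its real diagonal matrices carry the $\ell_1$ norm, so one might hope to extend Theorem 9 to $\mathcal T$. In fact, even a bound of $O(\log n)$ queries fails.

**Theorem 16.** Let $q\ge3$ be such that $q+1$ is a power of two, and put
$$\gamma_q=\frac{q+2\csc(\pi/2q)}{q+2\cot(\pi/2q)}.$$
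For every $1<\gamma<\gamma_q$ we have $Q_{\mathcal T}(n,2,\gamma)=\Omega\big((\log n)^{q-1}\big)$, already for real matrices of order at most $n/2$.

For example, $\gamma_3=7/(3+2\sqrt3)>1.08$, so margin $1.08$ requires $\Omega(\log^2n)$ queries. In general,
$$\gamma_q-1=\frac{2\tan(\pi/4q)}{q+2\cot(\pi/2q)}\ge\frac{\pi/2}{(1+4/\pi)q^2}>\frac2{3q^2}.$$
So for small fixed $\epsilon$, margin $1+\epsilon$ requires $(\log n)^{\Omega(1/\sqrt\epsilon)}$ queries.

The theorem also applies to quantum states. The map
$$A\mapsto\tfrac12\begin{pmatrix}0&A\\A^*&0\end{pmatrix}\tag{3}$$
is a real-linear isometry into the traceless Hermitian matrices. Scaling down and adding the normalized identity then gives density matrices with the same margins.

#### 4.2.1 Overview of the proof

As before, each codeword $s$ selects one point from each of $N$ antipodal pairs. Every point is a sum of two matrices.

The first matrix has a single nonzero entry, on the diagonal. Averaging these over the cluster writes $s$ along the diagonal of the center of mass.

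The second is a scaled permutation matrix, and these nearly cancel in the average. The trace distance between a cyclic shift and a diagonal sign matrix depends only on the product of the signs. We choose the code so that, for the permutation attached to position $x$, the product of $s$ along every nontrivial cycle is $s_x$. The distance from a point to the center therefore reveals whether the point belongs to the cluster.

#### 4.2.2 Design of the instance

Let $\mathbb F$ be the field with $q+1$ elements, and let $\omega$ generate its multiplicative group. Put $V=\mathbb F^t$ and $N=|V|$. For $x\in V$, let $P_x$ be the $N\times N$ permutation matrix of the map $z\mapsto x+\omega(z-x)$. Define
$$A_x=e_xe_x^\top+\frac1NP_x,\qquad X=\{\pm A_x:x\in V\}.$$
Let $\mathcal F$ consist of all $s\in\{\pm1\}^V$ whose product over every affine line is $1$. Lines have even size, so $\mathcal F=-\mathcal F$. For $s\in\mathcal F$ let $C_s=\{s_xA_x:x\in V\}$. Its complement in $X$ is $C_{-s}$.

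**Lemma 17.** $\log_2|\mathcal F|\ge\binom t{q-1}$.

**Lemma 18.** Uniformly over $s\in\mathcal F$, $x\in V$ and $\sigma\in\{\pm1\}$,
$$\|\sigma A_x-\mu(C_s)\|_{\rm tr}=1+O(N^{-1/2})+\frac2q\cdot\begin{cases}\cot(\pi/2q)&\text{if }\sigma=s_x,\\ \csc(\pi/2q)&\text{if }\sigma=-s_x.\end{cases}$$

Both lemmas are proved in Appendix B. By Lemma 18, all $|\mathcal F|/2$ partitions $\{C_s,C_{-s}\}$ have the $\gamma$-margin property when $\gamma<\gamma_q$ and $t$ is large. Take the largest $t$ with $2(q+1)^t\le n$. Lemma 17 and Theorem 12 then give Theorem 16.

#### 4.2.3 The limit of trace-norm hardness

Unlike $\ell_\infty$, the trace norm never forces linearly many queries at a fixed margin. Together with Theorem 16, this places it strictly between the bounded and the linear regime at small margins.

**Theorem 19.** For all $k$ and $\gamma>1$ there is $c>0$ such that $Q_{\mathcal T}(n,k,\gamma)=O(n^{1-c})$. The constants do not depend on the order of the matrices.

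The proof is in Appendix C.

## 5 Conclusions and Future Directions

A margin above $2$ makes same-cluster queries effective in every norm. Below $2$ the norm matters, and concentration of the sample mean is sufficient but not necessary. At small margins, $\ell_1$, the trace norm and $\ell_\infty$ have bounded, intermediate and linear query complexity respectively, although none of them has nontrivial type.

Our bounds for the trace norm are far apart. We know only that its critical margin lies in $(1.08,2]$, and we do not know whether its query complexity is polylogarithmic at each fixed margin. We have also not optimized the dependence on $k$ and $\gamma$. Finally, it would be interesting to determine the critical margin of the planar earth mover's norm.

## Appendix A. Proofs of Theorems 13(2) and 15

*Proof of Theorem 13(2).* Let $M\ge2$ and $I=\mathbb Z_3^M$. The sets $C_{j,a}=\{x\in I:x_j=a\}$ have size $N=3^{M-1}$ and form $M$ partitions of $I$. For each triple $(y,j,a)$ with $y_j\ne a$, we construct $f:I\to\mathbb R$ such that:

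- (i) on every $C_{l,b}$, the function $f$ is within $1$ of its average there;
- (ii) $f(y)$ exceeds the average of $f$ on $C_{j,a}$ by more than $2$.

Using these functions as coordinates embeds $I$ in $\ell_\infty$. Every $C_{j,a}$ then has radius at most $1$, and every non-member is farther than $2$ from its center. Theorem 12 shows that $\log_2(2M/3)$ queries are needed.

To construct $f$, let $c$ be the element of $\mathbb Z_3$ other than $a$ and $y_j$. Choose $y'$ with $y'_j=a$ and $y'_l\ne y_l$ for all $l$. Obtain $\tilde y$ and $\tilde y'$ from $y$ and $y'$ by changing entry $j$ to $c$.

Start with $f=-1$ on $C_{j,a}$ and $f=1/2$ elsewhere. This has average $0$ on each $C_{l,b}$ with $l\ne j$. Now put $\kappa=1/(2N)$ and change four values:
$$f(y)=1,\qquad f(\tilde y)=f(\tilde y')=0,\qquad f(y')=-1-\kappa.$$
Then (ii) holds, and $f$ varies by at most $1/2$ on each $C_{j,b}$. For $l\ne j$ there are two cases.

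- If $b\ne y'_l$, the average on $C_{l,b}$ is still $0$, and the values lie in $[-1,1]$.
- If $b=y'_l$, the average is $-(1/2+\kappa)/N\in[-1/2,-\kappa]$, and the values lie in $[-1-\kappa,1/2]$.

This proves (i). ∎

*Proof of Theorem 15.* (1) Nontrivial type is preserved by equivalent norms, so the first claim follows from Theorem 10.

Suppose that $E$ does not have nontrivial type. Then neither does any closed subspace of finite codimension. Enumerate all pairs $(\beta_j,M_j)$ such that $1/\beta_j$ and $M_j$ are integers at least $2$. Let $\mathcal F_j\subset\{\pm1\}^{N_j}$ be the corresponding codes from (1).

By Pisier's theorem, we can choose successively subspaces $E_j$ spanned by unit vectors $e^j_1,\dots,e^j_{N_j}$ with $\|\sum_ia_ie^j_i\|\ge\frac12\sum_i|a_i|$. We separate them by Mazur's standard argument. After choosing $E_j$, take finitely many norm-one functionals $g$ such that $\|u\|\le2\max_g|g(u)|$ on $E_1+\dots+E_j$. Choose all later subspaces inside their common kernel.

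The natural projection of $\sum_lE_l$ onto $E_1+\dots+E_j$ then has norm at most $2$, so the projection onto $E_j$ has norm at most $4$. By Hahn–Banach, for each $s\in\mathcal F_j$ there is a functional $f_{j,s}$ on $E$ of norm at most $8$ that maps $e^j_i$ to $s_i$ and vanishes on every other $E_l$. Hence
$$\|z\|'=\max\Big\{\|z\|/2,\ \sup_{j,s}|f_{j,s}(z)|\Big\}$$
is an equivalent norm.

Fix $j$, and take $X=\{\pm e^j_i\}_i$ and $C_s=\{s_ie^j_i\}_i$. For $z=\sigma e^j_i-\mu(C_s)$ we have $\|z\|/2\le1$, and $f_{j,s'}(z)$ is given by (2). So in the new norm, members are within $1+\beta_j$ of the center and non-members are at distance at least $2$.

Given $\gamma<2$, fix $\beta$ from the enumeration with $(1+\beta)\gamma<2$. For every $M$ we obtain $M$ admissible clusterings of $O_\gamma(\log M)$ points. Apply Theorem 12.

(2) In $\ell_1$, take the $e^j_i$ to be distinct coordinate vectors, so that the $f_{j,s}$ can be taken with norm $1$. Define $\|z\|=\max\{\|z\|_1/\Delta,\ \sup_{j,s}|f_{j,s}(z)|\}$.

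Members are now within $\max\{2/\Delta,1+\beta_j\}$ of their center, and non-members are at distance at least $2$. This gives the lower bound for $\gamma<\Delta$. For $\gamma>\Delta$, a $\gamma$-margin in this norm implies a $(\gamma/\Delta)$-margin in $\ell_1$, so Theorem 9 applies. ∎

## Appendix B. Proofs of Lemmas 17 and 18

*Proof of Lemma 17.* We use the usual line identity for Reed–Muller codes. Fix an $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$ with $\lambda(1)=1$. Let $g$ be a multilinear polynomial in $t$ variables, of degree at most $q-1$, with coefficients in $\{0,1\}$. Set $s_z=(-1)^{\lambda(g(z))}$.

On a line, $g$ restricts to a univariate polynomial of degree at most $q-1$. Since $\sum_{u\in\mathbb F}u^j=0$ for $0\le j\le q-1$, the values of $g$ on the line sum to zero. Hence $s\in\mathcal F$.

Distinct polynomials $g$ give distinct functions $\{0,1\}^t\to\{0,1\}$, and therefore distinct $s$. There are at least $2^{\binom t{q-1}}$ of them. ∎

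*Proof of Lemma 18.* Let $D_s$ be the diagonal matrix with entries $s_z$. Then
$$\mu(C_s)=\frac1ND_s+\frac1{N^2}W,\qquad W=\sum_{x\in V}s_xP_x.$$
Since $\omega\ne1$, for all $z,z'$ exactly one $x$ satisfies $z'=x+\omega(z-x)$. So every entry of $W$ is $\pm1$, and $\|W\|_{\rm tr}\le\sqrt N\|W\|_F=N^{3/2}$. We may therefore replace $\mu(C_s)$ by $D_s/N$, with error at most $N^{-1/2}$.

The permutation $P_x$ fixes $x$. Its other orbits are the $(N-1)/q$ lines through $x$, each with $x$ removed. Thus $\sigma A_x-D_s/N$ is block diagonal.

The block at $x$ is the scalar $\sigma+(\sigma-s_x)/N$, which has absolute value $1+O(1/N)$. Every other block has the form $(\sigma P-D)/N$, where $P$ is a cyclic shift of order $q$ and $D$ is a diagonal sign matrix. Because $s\in\mathcal F$, the diagonal entries of $D$ have product $s_x$.

Multiplying by $D$ gives $\|\sigma P-D\|_{\rm tr}=\|U-I\|_{\rm tr}$, where $U=\sigma DP$. The matrix $U$ is a signed $q$-cycle and $q$ is odd, so its eigenvalues are the $q$ roots of $\zeta^q=\sigma s_x$. It is orthogonal, so the singular values of $U-I$ are the numbers $|\zeta-1|$.

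If $\sigma=s_x$, their sum is
$$\sum_{j=0}^{q-1}2\sin\frac{\pi j}q=2\cot\frac\pi{2q}.$$
If $\sigma=-s_x$, their sum is
$$\sum_{j=0}^{q-1}2\sin\frac{\pi(2j+1)}{2q}=2\csc\frac\pi{2q}.$$
Adding the blocks proves the lemma. ∎

## Appendix C. Proof of Theorem 19

We approximate the trace norm by a polynomial of bounded degree. This lets us describe any fitting cluster by a few small subsets of it.

For positive definite $\rho$ and Hermitian $A$, put $\|A\|_\rho=\|\rho^{-1/2}A\rho^{-1/2}\|_{\rm op}$. Thus $\|A\|_\rho\le t$ means $-t\rho\preceq A\preceq t\rho$.

**Lemma 20.** For every $\xi\in(0,1)$ there are $D,B\ge1$ with the following property. For every positive definite $\rho$, of any order, there are real multilinear forms $G_0,\dots,G_D$ on Hermitian matrices, where $G_t$ has $t$ arguments, such that:

1. $\big|\,\|A\|_{\rm tr}-\sum_tG_t(A,\dots,A)\big|\le\xi\operatorname{tr}\rho$ whenever $\|A\|_\rho\le1$;
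2. $|G_t(A_1,\dots,A_t)|\le B\,\|A_i\|_{\rm tr}\prod_{j\ne i}\|A_j\|_\rho$ for all $1\le i\le t$.

*Proof.* Work in an eigenbasis of $\rho$, with eigenvalues $\lambda_a$. Let $w=16/\xi^2$, and draw $u$ uniformly from $[0,w)$. Group the indices $a$ by the value of $\lfloor(\ln\lambda_a+u)/w\rfloor$. Two indices $a,b$ are separated with probability at most
$$\frac{|\ln(\lambda_a/\lambda_b)|}w\le\frac{\lambda_a+\lambda_b}{w\min\{\lambda_a,\lambda_b\}}.$$
For a group $g$, let $A^g$ be the corresponding diagonal block of $A$, and let $\Lambda_g=\max_{a\in g}\lambda_a$.

Assume $\|A\|_\rho\le1$. We first show that the entries outside the blocks are negligible. Let $Z$ be $A$ with its diagonal blocks set to zero. For every unitary $U$, Cauchy–Schwarz gives
$$|\operatorname{tr}UZ|^2\le\Big(\sum_{a,b}|U_{ba}|^2\frac{\lambda_a+\lambda_b}2\Big)\sum_{a,b}\frac{2|Z_{ab}|^2}{\lambda_a+\lambda_b}=\operatorname{tr}\rho\,\sum_{a,b}\frac{2|Z_{ab}|^2}{\lambda_a+\lambda_b}.$$
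Maximizing over $U$ bounds $\|Z\|_{\rm tr}^2$ by the right side. This is the standard $\chi^2$ bound on the trace norm (see [T+10]).

Write $A_{ab}=\sqrt{\lambda_a\lambda_b}\,T_{ab}$. Then $\|T\|_{\rm op}\le1$, so each row and column of $T$ has Euclidean length at most $1$. Using $\lambda_a\lambda_b/(\lambda_a+\lambda_b)\le\min\{\lambda_a,\lambda_b\}$, we get
$$\mathbb E\sum_{a,b}\frac{2|Z_{ab}|^2}{\lambda_a+\lambda_b}\le\frac2w\sum_{a,b}|T_{ab}|^2(\lambda_a+\lambda_b)\le\frac4w\operatorname{tr}\rho.$$
Hence $\mathbb E\|Z\|_{\rm tr}\le\frac\xi2\operatorname{tr}\rho$. So $\mathbb E\sum_g\|A^g\|_{\rm tr}$ is within $\frac\xi2\operatorname{tr}\rho$ of $\|A\|_{\rm tr}$.

Next choose a real polynomial $h(x)=\sum_{t\le D}h_tx^t$ that is within $\xi e^{-w}/2$ of $|x|$ on $[-1,1]$. It depends only on $\xi$. We have $\|A^g\|_{\rm op}\le\Lambda_g\|A\|_\rho$ and $\sum_g|g|\Lambda_g\le e^w\operatorname{tr}\rho$. So $\sum_g\Lambda_g\operatorname{tr}h(A^g/\Lambda_g)$ is within $\frac\xi2\operatorname{tr}\rho$ of $\sum_g\|A^g\|_{\rm tr}$. This proves property 1 for
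$$G_t(A_1,\dots,A_t)=h_t\operatorname{Re}\mathbb E\sum_g\Lambda_g^{1-t}\operatorname{tr}(A_1^g\cdots A_t^g),$$
where the empty product is the identity on the block.

Property 2 holds with $B=\max\{1,\max_t|h_t|\}$. It follows from Hölder's inequality, the bound $\|A_j^g\|_{\rm op}\le\Lambda_g\|A_j\|_\rho$, and the pinching inequality $\sum_g\|A_i^g\|_{\rm tr}\le\|A_i\|_{\rm tr}$. ∎

*Proof of Theorem 19.* By Lemma 11 and Theorem 7, it suffices to show that at most $\exp(O(n^{1-c}))$ sets fit a given $(S,x_0,R)$.

By (3), we may assume that the points are Hermitian $d\times d$ matrices. Translate and scale so that $x_0=0$ and $R=1$. Put
$$N=|Y|,\qquad K=8k,\qquad \xi=\frac{\epsilon}{8(K+3)},$$
and take $D,B$ from Lemma 20. We may assume that $N$ is large in terms of $k$ and $\gamma$, since at most $2^N$ sets fit.

For $z\in Y$, let $G^z_t$ be the forms associated with
$$\rho_z=|z|+\frac KN\sum_{y\in Y}|y|+\frac Id,$$
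where $|y|=(y^2)^{1/2}$. We have $\operatorname{tr}\rho_z\le K+2$. These forms do not depend on any cluster.

Fix a fitting set $C$, with center $\mu$ and radius $r\ge1/4$. Put $\tau=N^{-1/(4D)}$. Form independent random subsets $C_1,\dots,C_D$ of $C$, each keeping every point independently with probability $\tau$. Define
$$\mu_i=\frac1{\tau|C|}\sum_{y\in C_i}y,\qquad \hat F(z)=\sum_{t=0}^DG^z_t(z-\mu_1,\dots,z-\mu_t).$$
Since $|C|\ge N/K$, we have $\|z-\mu\|_{\rho_z}\le1$, and always $\|z-\mu_i\|_{\rho_z}\le1/\tau$.

The $\mu_i$ are independent with mean $\mu$. By multilinearity and Lemma 20(1), $\mathbb E\hat F(z)$ is within $(K+2)\xi$ of $\|z-\mu\|_{\rm tr}$.

By Lemma 20(2), changing one of the $D|C|$ random choices changes $\hat F(z)$ by at most $DB/(\tau^D|C|)$. McDiarmid's inequality gives
$$\Pr\big[|\hat F(z)-\mathbb E\hat F(z)|>\xi\big]\le2\exp\Big(-\frac{2\xi^2\tau^{2D}|C|}{D^3B^2}\Big)\le2\exp\Big(-\frac{2\xi^2\sqrt N}{KD^3B^2}\Big)<\frac1{2N}.$$
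Also, $\sum_i|C_i|\le2D\tau N$ with probability at least $1/2$. So some outcome satisfies this size bound together with
$$\big|\hat F(z)-\|z-\mu\|_{\rm tr}\big|\le(K+3)\xi=\epsilon/8\le\epsilon r/2\qquad\text{for all }z\in Y.$$

By the margin property, $C$ then consists of the $|C|$ points of $Y$ with the smallest values of $\hat F$. Hence $C$ is determined by $|C|$ and $C_1,\dots,C_D$. There are at most $\exp\big(O(N^{1-1/(4D)}\log N)\big)$ such descriptions, so we may take $c=1/(5D)$. ∎

## Appendix D. Concentration Inequalities and Other Cited Results

**McDiarmid's inequality [McD89].** Suppose that $f$ is a function of $m$ independent variables, and that changing one variable changes $f$ by at most $c$. Then $\Pr[|f-\mathbb Ef|>t]\le2e^{-2t^2/(mc^2)}$. Hoeffding's inequality is the case of a sum.

**Chernoff's bounds.** Let $Z$ be binomial. If $\mathbb EZ\ge\nu$, then $\Pr[Z\le\nu/2]\le e^{-\nu/8}$. If $\mathbb EZ\le\nu$, then $\Pr[Z\ge2\nu]\le e^{-\nu/3}$.

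**Symmetrization [LT91].** For independent centered random vectors $Z_i$ and independent uniform signs $\sigma_i$, we have $\mathbb E\|\sum_iZ_i\|\le2\,\mathbb E\|\sum_i\sigma_iZ_i\|$.

**Perceptron bound [Nov62].** Let $\psi_i$ be vectors in a Hilbert space with $|\psi_i|\le A$ and labels $\sigma_i\in\{\pm1\}$, and suppose that $\sigma_i\langle w,\psi_i\rangle\ge\kappa>0$ for all $i$. Start from $v=0$, and add $\sigma_i\psi_i$ to $v$ whenever $\sigma_i\langle v,\psi_i\rangle\le0$. This process makes at most $A^2|w|^2/\kappa^2$ updates.

**Schoenberg's theorem [Sch38].** For $1\le p\le2$, the metric $\|x-y\|_p^{1/2}$ on $\ell_p$ embeds isometrically in a Hilbert space.

**Type constants [LT91, TJ74].** For $2\le p\le\infty$ and $d\ge2$, the space $\ell_p^d$ has type $2$ with constant $O(\sqrt{\min\{p,\log d\}})$. The $d\times d$ matrices under the operator norm have type $2$ with constant $O(\sqrt{\log d})$.

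**Pisier's theorem [Pis73].** A Banach space without nontrivial type contains, for every $N$, unit vectors $e_1,\dots,e_N$ such that $\|\sum_ia_ie_i\|\ge\frac12\sum_i|a_i|$ for all real $a_i$.
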